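# Convergence and divergence of numerical solutions for optimal control of variational–hemivariational inequalities without compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Han, Han, Migórski and Zhao for optimal control of variational–hemivariational inequalities requires a compact control operator. We determine when a sign condition can replace compactness, for obstacle-type inequalities with the Laplacian, nonnegative controls in $H^{-1}$, and continuous, coercive, weakly lower semicontinuous costs. In two dimensions, linear finite element solutions converge weakly along subsequences to optimal pairs on all shape-regular meshes. On periodic tetrahedral or brick meshes of the unit cube, this holds for all data if and only if the Green function of the infinite mesh is nonnegative. The condition holds for trilinear elements on cubes and fails on bricks with side ratios $1:1:2$. When it fails, there is a strictly convex problem with constant data and optimal pair $(0,0)$ for which, with nodal discretization of the control, no weak limit of numerical solutions satisfies the state inequality.

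*Keywords:* Optimal control; Variational–hemivariational inequality; Numerical solution; Discrete Green function; Counterexample

Finite element methods for optimal control of the obstacle problem with $L^2$ controls have been analyzed in [1,2], among others. For variational–hemivariational inequalities, Han, Han, Migórski and Zhao [3, Theorem 6] proved that numerical solutions converge along subsequences to optimal pairs. They ask only Mosco convergence of the discretization, but assume that the control enters through a compact operator. This excludes controls in the energy space $H^{-1}$, for which error estimates are available when the state equation is linear, with or without two-sided control bounds [4].

In this paper, we drop compactness and consider nonnegative controls in $H^{-1}$ for an obstacle-type inequality. With a weakly lower semicontinuous cost, optimal pairs still exist, so one may expect the convergence theorem to survive. In two dimensions it does, with weak convergence of the states. On periodic meshes of a cube in three dimensions, it survives exactly when the Green function of the mesh is nonnegative (Corollary 9). Otherwise it fails for a uniquely solvable problem that satisfies every hypothesis of [3] except compactness.

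The closest earlier counterexample known to us is that of D. Wachsmuth and G. Wachsmuth [5], in which higher order discrete controls have inadmissible weak limits. Here the limiting controls are admissible, and it is the state inequality that is lost. That discrete Green functions can change sign is well known [6]. We show that in three dimensions an optimal control can turn one negative value into an error that persists under refinement, using the critical scaling of Cioranescu and Murat [7].

**Preliminaries.** We consider two settings.

- For $d=2$, $\Omega$ is a bounded Lipschitz polygon and $\{\mathcal T^h\}$ is a shape-regular sequence of triangulations with mesh-size $h\to0$.
- For $d=3$, $\Omega=(0,1)^3$. We fix a conforming $\mathbb Z^3$-periodic partition $\mathcal T$ of $\mathbb R^3$ into tetrahedra, or into axis-parallel bricks, such that $\overline\Omega$ is a finite union of elements. For $h=1/n$, $\mathcal T^h$ is the restriction of $h\mathcal T$ to $\Omega$.

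Let $(\cdot,\cdot)$ and $\|\cdot\|_0$ be the $L^2$ inner product and norm. Put $V=H_0^1(\Omega)$ with $\|v\|=\|\nabla v\|_0$, and $Q=V^*$ with the dual norm $\|\cdot\|_*$. Then $A=-\Delta\colon V\to Q$ is an isometry. Let $K=\{v\in V\mid v\ge0\}$.

Finite element functions are continuous and piecewise linear, or piecewise trilinear on bricks. Those in $V$ form the space $V^h$, the nodal interpolation operator is $I^h$, and $K^h=K\cap V^h$. Every element of $K$ is a strong limit of elements of $K^h$. We write $Q_+$ and $Q_+^h$ for the cones of functionals in $Q$ that are nonnegative on $K$ and on $K^h$, respectively. For $\chi\in C_c^\infty(\Omega)$ and any finite element function $v$, we have the superapproximation property (cf. [8])

$$\|\chi v-I^h(\chi v)\|\le C_\chi h\|v\|_{H^1(\Omega)}.\tag{1}$$

For $d=3$, let $X$ be the Hilbert space of finite element functions $v\in L^6(\mathbb R^3)$ on $\mathcal T$ with $\|v\|_X=\|\nabla v\|_{L^2(\mathbb R^3)}<\infty$. By periodicity and the Sobolev inequality,

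$$\|v\|_X^2\asymp\sum_{\text{edges }ab}|v(a)-v(b)|^2,\qquad \sum_{\text{nodes }a}|v(a)|^6\le C\|v\|_X^6.\tag{2}$$

In particular, $v$ tends to zero at infinity. For $0<\delta<1$, define $v_\delta\in X$ by the nodal values

$$v_\delta(a)=\operatorname{sign}(v(a))\,\frac{(|v(a)|-\delta)^+}{1-\delta}.\tag{3}$$

It has compact support, and $v_\delta\to v$ in $X$ as $\delta\to0$ by (2) and dominated convergence.

The *Green function* of $\mathcal T$ is defined, for each node $b$, by

$$\Gamma(\cdot,b)\in X,\qquad (\nabla\Gamma(\cdot,b),\nabla v)=v(b)\quad\forall\,v\in X.$$

For a bounded, compactly supported function $\rho$, define $\Gamma\rho\in X$ by $(\nabla\Gamma\rho,\nabla v)=(\rho,v)$ for all $v\in X$. Then $(\Gamma\rho)(b)=(\rho,\Gamma(\cdot,b))$.

**Hypotheses.** The data and the discrete control sets are subject to the following conditions.

$\underline{(H_j)}$ The function $j\colon\mathbb R\to\mathbb R$ is such that $j(s)+\alpha s^2/2$ is convex for some $\alpha\ge0$ smaller than the first Dirichlet eigenvalue of $\Omega$. Its Clarke subdifferential satisfies $|\partial j(s)|\le C(1+|s|)$.

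$\underline{(H_f)}$ $f\in L^2(\Omega)$.

$\underline{(H_{Q_{ad}})}$ $Q_{ad}\subset Q_+$ is nonempty, closed and convex.

$\underline{(H_J)}$ $J\colon V\times Q\to\mathbb R$ is continuous and sequentially weakly lower semicontinuous, and $\inf_{u\in K}J(u,p)\to\infty$ as $\|p\|_*\to\infty$.

$\underline{(H_h)}$ The sets $Q_{ad}^h\subset Q_+^h$ are nonempty, closed and convex, and converge to $Q_{ad}$ in the sense of Mosco. That is, each element of $Q_{ad}$ is a strong limit of elements of $Q_{ad}^h$, and all weak cluster points of such elements lie in $Q_{ad}$.

Unlike [3], we require weak lower semicontinuity of $J$ in the state as well as in the control. The main example is

$$J(u,p)=\tfrac12\|u-u_d\|_0^2+\tfrac\nu2\|p-p_d\|_*^2,\qquad u_d\in L^2(\Omega),\ p_d\in Q,\ \nu>0.\tag{4}$$

For $d=3$ and $Q_{ad}=Q_+$, we will use three choices of $Q_{ad}^h$:

(a) the nodal discretization $AV^h\cap Q_+^h$;

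(b) the nonnegative piecewise constants on the cubic grid of size $h/L$, for a fixed integer $L$;

(c) the nonnegative piecewise constants on $\mathcal T^h$.

All three satisfy $(H_h)$. Weak cluster points lie in $Q_+$ because $K^h$ approximates $K$. For strong approximation in (a), use the orthogonal projection of $Q$ onto $AV^h$, which does not change the values of a functional on $V^h$. For (b) and (c), note that the nonnegative $L^2$ functions are dense in $Q_+$ by the bipolar theorem.

**The state inequality under weak convergence of controls.** Let $\Psi(v)=\int_\Omega j(v)\,dx$, with Clarke directional derivative $\Psi^0$. For $p\in Q$, consider

$$u\in K,\qquad\langle Au,v-u\rangle+\Psi^0(u;v-u)\ge\langle f+p,v-u\rangle\quad\forall\,v\in K.\tag{5}$$

This is inequality (6) of [3] with $\Phi=0$ and with the identity as control operator. By $(H_j)$, it says that $u$ minimizes the strongly convex functional $\frac12\|v\|^2+\Psi(v)-\langle f+p,v\rangle$ over $K$. Denote the solution by $S(p)$, and by $S^h(p)$ when $K^h$ replaces $K$. Strong convexity shows that the maps $S^h$ are uniformly Lipschitz and that $S^h(p)\to S(p)$. Hence

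$$p^h\to p\text{ in }Q\quad\Longrightarrow\quad S^h(p^h)\to S(p)\text{ in }V.\tag{6}$$

The property that we need is

$$p^h\in Q_+^h,\ \ p^h\rightharpoonup p\text{ in }Q\quad\Longrightarrow\quad S^h(p^h)\rightharpoonup S(p)\text{ in }V.\tag{7}$$

We first reduce (7) to a single identity. By the subdifferential sum rule, $u^h=S^h(p^h)$ is characterized in $K^h$ by the existence of $\xi^h\in L^2(\Omega)$, with $\xi^h\in\partial j(u^h)$ a.e., such that

$$\lambda^h:=Au^h+\xi^h-f-p^h\in Q_+^h,\qquad\langle\lambda^h,u^h\rangle=0.\tag{8}$$

On $V^h$, the functional $\lambda^h$ is thus a nonnegative combination of evaluations at nodes where $u^h=0$. The analogue of (8) characterizes $S(p)$.

Under the premise of (7), $u^h$ and $\xi^h$ are bounded. Along a subsequence, $u^h\rightharpoonup u$ in $V$, $u^h\to u$ in $L^2$, and $\xi^h\rightharpoonup\xi$ in $L^2$. Then $u\in K$, $\xi\in\partial j(u)$ a.e., $p\in Q_+$, and

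$$\lambda^h\rightharpoonup\lambda:=Au+\xi-f-p\in Q_+.$$

Since (5) is uniquely solvable, (7) follows once we show that $\langle\lambda,u\rangle=0$ for every such subsequence.

In two dimensions, we adapt the truncation proof of the classical Lewy–Stampacchia inequality.

**Proposition 1.** *Assume $(H_j)$ and $(H_f)$. If $d=2$, then (7) holds.*

**Proof.** For $\delta>0$, let $\tau$ be smooth and nonincreasing on $[0,\infty)$, with $\tau(0)=1$ and $\tau=0$ on $[\delta,\infty)$. For $0\le\eta\in C_c^\infty(\Omega)$, put $\varphi^h=I^h(\eta\,\tau(u^h))\in K^h$. By (8) and the sign of $p^h$,

$$\langle\lambda^h,I^h\eta\rangle=\langle\lambda^h,\varphi^h\rangle\le(\nabla u^h,\nabla\varphi^h)+(\xi^h-f,\varphi^h).\tag{9}$$

On a triangle $T$ with diameter $h_T$ and a vertex $a_T$, Taylor expansion of the nodal differences gives

$$\nabla\varphi^h=\eta(a_T)\tau'(u^h(a_T))\nabla u^h+\tau(u^h(a_T))\nabla I^h\eta+R_T,$$

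$$|R_T|\le C_\delta h_T|\nabla u^h|\big(\|\eta\|_\infty|\nabla u^h|+\|\nabla\eta\|_\infty\big).$$

The term containing $\tau'$ contributes nonpositively to (9). The piecewise constant function $\tau(u^h(a_T))$ tends to $\tau(u)$ in $L^2$, and $\varphi^h\to\eta\tau(u)$ in $L^2$. Because $d=2$, we also have $h_T|\nabla u^h|\le C\|\nabla u^h\|_{L^2(T)}$.

Pass to a subsequence along which $|\nabla u^h|^2dx$ converges weakly to a finite measure on $\overline\Omega$. For $\varepsilon>0$, this measure has finitely many atoms of mass at least $\varepsilon^2$. If $\operatorname{supp}\eta$ avoids them, then

$$\limsup_{h\to0}\ \max_{T\cap\operatorname{supp}\eta\ne\emptyset}\|\nabla u^h\|_{L^2(T)}\le\varepsilon,$$

since otherwise the maximizing triangles would accumulate at such an atom. Hence (9) yields

$$\langle\lambda,\eta\rangle\le(\tau(u)\nabla u,\nabla\eta)+(\xi-f,\eta\tau(u))+C_\delta\varepsilon\|\eta\|_\infty.\tag{10}$$

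Points in the plane have zero capacity. So every nonnegative test function is a limit in $V$ of nonnegative test functions that avoid these atoms and have no larger supremum. Thus (10) holds for all $0\le\eta\in C_c^\infty(\Omega)$.

Let $\varepsilon\to0$ and then $\delta\to0$. Since $\nabla u=0$ a.e. on $\{u=0\}$, we obtain

$$0\le\langle\lambda,\eta\rangle\le\int_{\{u=0\}}(\xi-f)\,\eta\,dx.$$

By density we may take $\eta=u$, which gives $\langle\lambda,u\rangle=0$. ■

In three dimensions, a function can change by a fixed amount across one element at an energy cost of order $h$, and the remainder $R_T$ need not be negligible. We use instead a discrete form of the principle of descent from potential theory [9].

**Proposition 2.** *Assume $(H_j)$ and $(H_f)$. If $d=3$ and $\Gamma\ge0$, then (7) holds.*

**Proof.** Put $\mu^h=p^h+\lambda^h\in Q_+^h$ and $g^h=f-\xi^h$, with weak limits $\mu\in Q_+$ and $g\in L^2(\Omega)$. Then $Au^h=\mu^h+g^h$.

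Take $\eta,\zeta\in C_c^\infty(\Omega)$ with $\eta\ge0$, $0\le\zeta\le1$, and $\zeta=1$ on an open set $U\supset\operatorname{supp}\eta$. Let $X^h$ be the analogue of $X$ on $h\mathcal T$, and define $z^h\in X^h$ by

$$(\nabla z^h,\nabla v)=\langle\mu^h,I^h(\zeta v)\rangle\quad\forall\,v\in X^h.$$

The right side is a nonnegative combination of nodal evaluations. Therefore $\Gamma\ge0$ implies $z^h\ge0$. By (1) and the Sobolev inequality, $\nabla z^h$ is bounded in $L^2(\mathbb R^3)$. Testing with interpolants of smooth functions shows that $z^h$ converges weakly to the Newtonian potential $z$ of the measure $\zeta\mu$.

The functions $w^h=u^h-z^h$ converge weakly in $H^1(\Omega)$ to $w=u-z$, and $-\Delta w=g$ in $U$. Also $(\nabla w^h,\nabla v)=(g^h,v)$ whenever $v\in V^h$ vanishes at all nodes outside $U$. Choose $0\le\chi\in C_c^\infty(U)$ equal to $1$ on $\operatorname{supp}\eta$, and take $v=I^h(\chi w^h)$. By (1),

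$$\int\chi|\nabla w^h|^2=(g^h,\chi w^h)-(\nabla w^h,w^h\nabla\chi)+o(1)\ \longrightarrow\ (g,\chi w)-(\nabla w,w\nabla\chi)=\int\chi|\nabla w|^2.$$

Consequently $I^h(\eta w^h)\to\eta w$ strongly in $V$. By (8) and $z^h\ge0$,

$$0=\langle\lambda^h,I^h(\eta u^h)\rangle\ge\langle\lambda^h,I^h(\eta w^h)\rangle\to\langle\lambda,\eta(u-z)\rangle.$$

The measures $\eta\lambda$ and $\zeta\mu$ are nonnegative and have finite energy, so

$$0\le\langle\lambda,\eta u\rangle\le\langle\lambda,\eta z\rangle=\iint\frac{\eta(x)\zeta(y)}{4\pi|x-y|}\,d\lambda(x)\,d\mu(y)<\infty.\tag{11}$$

Now write $\eta$ as a finite sum of nonnegative test functions $\eta_i$ whose supports have diameter at most $\varepsilon$. Apply (11) to each $\eta_i$, with a cutoff $\zeta_i\le\zeta$ supported within distance $\varepsilon$ of $\operatorname{supp}\eta_i$. Summing, we bound $\langle\lambda,\eta u\rangle$ by the integral in (11) restricted to $|x-y|\le2\varepsilon$. Since the full integral is finite, the diagonal has measure zero and this bound tends to zero with $\varepsilon$.

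Thus $\langle\lambda,\eta u\rangle=0$ for every $\eta$. By Hardy's inequality, there are cutoffs $\eta_n$ with $\eta_nu\to u$ in $V$. Hence $\langle\lambda,u\rangle=0$. ■

For the converse, we place about $1/h$ loads, each of size about $h$. Each load pushes a nearby node down onto the obstacle. The resulting contact forces add up to a force that remains in the limit, although the limiting state is positive.

**Proposition 3.** *Let $d=3$, $j=0$, $f=0$, and $\psi(x)=\prod_{i=1}^3\sin\pi x_i$. Suppose that $\Gamma\rho$ takes a negative value for some bounded, compactly supported $\rho\ge0$. Then there are $\vartheta\in(0,1)$ and, for small $h$, nonnegative combinations $p^h$ of the functions $\rho(\cdot/h-a)$, $a\in\mathbb Z^3$, such that*

$$p^h\rightharpoonup\vartheta A\psi\text{ in }Q,\qquad S^h(p^h)\rightharpoonup\psi\text{ in }V.$$

*Since $S(\vartheta A\psi)=\vartheta\psi$, property (7) fails.*

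**Proof.** *Step 1: a single load.* Multiply $\rho$ by a positive constant so that $\min\Gamma\rho<-1$. Let $W$ minimize $\frac12\|v\|_X^2-(\rho,v)$ over $\{v\in X\mid v\ge-1\}$. Since $W$ tends to zero at infinity, the set $Z$ of nodes where $W=-1$ is finite, and $W$ is bounded away from $-1$ at the other nodes. Hence there are $\beta_a\ge0$ such that

$$(\nabla W,\nabla v)=(\rho,v)+\sum_{a\in Z}\beta_av(a)\quad\forall\,v\in X.\tag{12}$$

Not all $\beta_a$ vanish, because $W\ne\Gamma\rho$. Set

$$M=\int\rho\,dx+\sum_{a\in Z}\beta_a,\qquad\vartheta=\frac1M\int\rho\,dx\in(0,1).$$

*Step 2: the controls.* Choose integers $N=N(h)$ with $MhN^3\to3\pi^2$. Divide $\Omega$ into $N^3$ equal cubes $D_i$, and let $y_i\in h\mathbb Z^3$ be a point nearest to the center of $D_i$. Define

$$p^h(x)=h^{-2}\sum_i\psi(y_i)\,\rho\Big(\frac{x-y_i}h\Big),\qquad
\langle\Lambda^h,v\rangle=h\sum_i\psi(y_i)\sum_{a\in Z}\beta_av(y_i+ha)\quad(v\in V^h).$$

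Since $Nh\to0$, the $i$th terms are supported in $D_i$ for small $h$. For $v\in V$, let $\bar v_i$ be its mean on $D_i$. The Hölder and Sobolev–Poincaré inequalities give

$$\Big|\int h^{-2}\rho\Big(\frac{x-y_i}h\Big)(v-\bar v_i)\,dx\Big|\le Ch^{1/2}\|v-\bar v_i\|_{L^6(D_i)}\le Ch^{1/2}\|\nabla v\|_{L^2(D_i)}.$$

As $hN^3$ is bounded, summation shows that $p^h$ is bounded in $Q$. Testing with smooth functions gives $p^h\rightharpoonup3\pi^2\vartheta\psi=\vartheta A\psi$.

*Step 3: a residual estimate.* Fix $\delta\in(0,1)$ and define $W_\delta$ by (3). Then $W_\delta\ge-1$, and $W_\delta=-1$ on $Z$. The functional

$$R(v)=(\rho,v)+\sum_{a\in Z}\beta_av(a)-(\nabla W_\delta,\nabla v)$$

depends only on the values of $v$ in a bounded set, and $R(1)=M$. By (12), $|R(v)|\le\varepsilon_\delta\|v\|_X$ for $v\in X$, where $\varepsilon_\delta=\|W-W_\delta\|_X$.

For $v\in V^h$, the function $v(y_i+h\,\cdot)-\bar v_i$ has mean zero on the cube $(D_i-y_i)/h$, whose side is $1/(Nh)$. Multiply it by a cutoff that equals $1$ for $|x|\le1/(8Nh)$, vanishes for $|x|\ge1/(4Nh)$ and has gradient $O(Nh)$, and then interpolate. By (2) and the Poincaré inequality, the result has $X$-norm at most $Ch^{-1/2}\|\nabla v\|_{L^2(D_i)}$, with $C$ independent of $\delta$. For small $h$, the cutoff does not change the value of $R$. Thus

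$$|hR(v(y_i+h\,\cdot))-hM\bar v_i|\le C\varepsilon_\delta h^{1/2}\|\nabla v\|_{L^2(D_i)}.$$

Multiply by $\psi(y_i)$ and sum, noting that $hM\sum_i\psi(y_i)\bar v_i=\langle A\psi,v\rangle+o(1)\|v\|$. With $W_i=W_\delta((\cdot-y_i)/h)$, we obtain

$$\Big|\Big\langle p^h+\Lambda^h-A\Big(\psi+\sum_i\psi(y_i)W_i\Big),v\Big\rangle\Big|\le(C\varepsilon_\delta+o(1))\|v\|\quad\forall\,v\in V^h.\tag{13}$$

*Step 4: the states.* Put $v^h=I^h\big(\psi\,(1+\sum_iW_i)\big)$. For small $h$, the $W_i$ have disjoint supports, so $v^h\in K^h$ and $\langle\Lambda^h,v^h\rangle=0$.

For fixed $\delta$, the function $v^h-I^h\psi-\sum_i\psi(y_i)W_i$ has $O(N^3)$ nonzero nodal values, each of size $O(h)$. A nodal basis function has squared norm $O(h)$, so this difference has norm $O(h)$. We may therefore replace the argument of $A$ in (13) by $v^h$. Moreover, $v^h$ is uniformly bounded and equals $I^h\psi$ outside a set of measure $O(h^2)$. Hence $v^h\to\psi$ in $L^2$.

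Let $u^h=S^h(p^h)$, with multiplier $\lambda^h$ as in (8). Since $\langle\lambda^h,u^h-v^h\rangle\le0\le\langle\Lambda^h,u^h-v^h\rangle$,

$$\|u^h-v^h\|^2\le\langle p^h+\Lambda^h-Av^h,u^h-v^h\rangle\le(C\varepsilon_\delta+o(1))\|u^h-v^h\|.$$

Thus $\limsup\|u^h-\psi\|_0\le C\varepsilon_\delta$. The sequence $u^h$ is bounded in $V$ and does not depend on $\delta$. Letting $\delta\to0$ gives $u^h\rightharpoonup\psi$. ■

**The Green function of a brick mesh.** We now examine the sign of $\Gamma$ for trilinear elements on the uniform grid of bricks with side ratios $1:1:\kappa$, where $\kappa\ge1$ is rational.

**Proposition 4.** *(i) If $1\le\kappa^2\le21/20$, then $\Gamma\ge0$.*

*(ii) If $\kappa\ge2$, then $\Gamma(a,b)<0$ when $a$ and $b$ are the ends of a long edge.*

*(iii) If $\kappa$ is sufficiently large, then $\Gamma\mathbf 1_T$ takes a negative value for each brick $T$.*

**Proof.** Index the nodes by $\mathbb Z^3$. Put $e=\kappa^{-2}$, $k(\theta)=2-2\cos\theta$ and $m(\theta)=(2+\cos\theta)/3$. Up to a positive factor, the stiffness matrix is the convolution with symbol

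$$\sigma=k_1m_2m_3+m_1k_2m_3+e\,m_1m_2k_3,\qquad k_i=k(\theta_i),\quad m_i=m(\theta_i).$$

Write $\operatorname{av}$ for the mean over $(0,\pi)$ in each angular variable. Then $\Gamma(a,0)$ is a fixed positive multiple of

$$\gamma(a)=\operatorname{av}\frac{\cos a_1\theta_1\,\cos a_2\theta_2\,\cos a_3\theta_3}{\sigma}.$$

Indeed, $\gamma$ solves the lattice equation, has finite energy, and lies in $\ell^6$ because $1/\sigma\in L^{6/5}$.

(i) We use a factorization argument in the manner of Lorenz [10]. Put $\delta=1-e\in[0,1/21]$. Up to symmetry, the stencil of $36\sigma$ is as follows.

| Offset | $(0,0,0)$ | $(1,0,0)$ | $(0,0,1)$ | $(1,1,0)$ | $(1,0,1)$ | $(1,1,1)$ |
|---|---|---|---|---|---|---|
| Entry | $32(2+e)$ | $-8\delta$ | $16\delta$ | $-8+2e$ | $-2-4e$ | $-2-e$ |

Let $c=4\delta/(2+e)$ and $P=1+4c\cos\theta_1\cos\theta_2>0$. Away from the origin, the stencil of $36\sigma P$ receives positive contributions only at $(0,0,1)$, $(1,1,0)$, $(1,1,1)$ and their reflections. Its entries there are

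$$0,\qquad-6+126\delta\le0,\qquad-2-e+16c\delta<0.$$

So this stencil has nonpositive off-diagonal entries, and its sum is zero. Its fundamental solution $\tilde\gamma$, given by the Fourier coefficients of $1/(36\sigma P)$, tends to zero at infinity. A negative minimum of $\tilde\gamma$ would propagate in the direction $(1,1,1)$, so $\tilde\gamma\ge0$. Finally, $\gamma$ is the convolution of $36\tilde\gamma$ with the nonnegative stencil of $P$.

(ii) In each variable, substitute

$$\cos\theta=w(\phi):=\frac{2\cos\phi-1}{2-\cos\phi},\qquad0<\phi<\pi.$$

Then $k(\theta)/m(\theta)=3k(\phi)$ and $d\theta/m(\theta)=\sqrt3\,d\phi$. Therefore

$$\gamma(0,0,n)=\sqrt3\,\operatorname{av}\big[\cos(n\theta(\phi))\,F(e\,k(\phi))\big],\qquad F(s)=\operatorname{av}\frac1{k(\phi_1)+k(\phi_2)+s}.\tag{14}$$

Let $\mathbf K,\mathbf E$ be the complete elliptic integrals with modulus $q=4/(4+s)$. The classical formula for the square lattice [11] and Gauss's formula for the arithmetic–geometric mean [12] give

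$$F(s)=\frac{q\mathbf K}{2\pi}=\frac1{\operatorname{AGM}\big(4+s,\sqrt{s(8+s)}\big)}.$$

We have $(q\mathbf K)'=\mathbf E/(1-q^2)$, and $\mathbf E\le\frac\pi2\sqrt{1-q^2/2}$ by the Cauchy–Schwarz inequality. Hence, for $s>0$,

$$0<-sF'(s)=\frac{2\mathbf E}{\pi(8+s)}\le\frac{\sqrt{8+8s+s^2}}{32+12s+s^2}\le D:=\frac1{\sqrt{117}}.\tag{15}$$

The last inequality is equivalent to $88-168s+91s^2+24s^3+s^4\ge0$, whose quadratic part has negative discriminant. Since $e\le1/4$ and $\operatorname{AGM}(x,y)\le(\sqrt x+\sqrt y)^2/4$, we also have

$$1/F(e)\le\operatorname{AGM}(17/4,\sqrt{33}/4)<2.66<8/3.$$

The function $w$ has the sign of $1-k$. So (15) gives $w\,F(ek)\le w\,(F(e)-D\log k)$ pointwise. With $r=2-\sqrt3$,

$$w(\phi)=-r+2\sqrt3\sum_{n\ge1}r^n\cos n\phi,\qquad-\log k(\phi)=2\sum_{n\ge1}\frac{\cos n\phi}n.$$

Parseval's identity now yields

$$\frac{\gamma(0,0,1)}{\sqrt3}\le-rF(e)+2\sqrt3\,D\log\frac1{1-r}.$$

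Here $rF(e)>3r/8=0.1004\ldots$, while the last term equals $0.0998\ldots$. Thus $\gamma(0,0,1)<0$.

(iii) Fix $a\in\mathbb Z^3$ and let $e\to0$. Since $|1-\cos a_1\theta_1\cos a_2\theta_2|\le C_a\sigma$, we have $\gamma(a)=\gamma(0,0,a_3)+O(1)$. By (15), $|F(ek)-F(e)|\le D|\log k|$. The Fourier series of $1/m$ gives $\operatorname{av}\cos(n\theta(\phi))=(-r)^{|n|}$. So (14) implies

$$\gamma(a)=\sqrt3\,(-r)^{|a_3|}F(e)+O(1).$$

For the brick $T$ with vertices $\{0,1\}^2\times\{1,2\}$, the value $(\Gamma\mathbf 1_T)(0)$ is a positive multiple of the sum of $\gamma$ over these vertices. That sum is $4\sqrt3\,(r^2-r)F(e)+O(1)$, which is negative for small $e$ because $F(e)\to\infty$. All other bricks are translates of $T$. ■

**The optimal control problem and its numerical solutions.** We compare the following two problems.

**Problem 5.** $\quad J_*=\inf\{J(u,p)\mid p\in Q_{ad},\ u=S(p)\}.$

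**Problem 6.** $\quad J_*^h=\inf\{J(u^h,p^h)\mid p^h\in Q_{ad}^h,\ u^h=S^h(p^h)\}.$

Problem 6 has a solution by the direct method, since $S^h(p)$ depends continuously on the restriction of $p$ to the finite dimensional space $V^h$.

**Theorem 7.** *Assume $(H_j)$, $(H_f)$, $(H_{Q_{ad}})$, $(H_J)$ and $(H_h)$. Let $d=2$, or let $d=3$ and $\Gamma\ge0$. Then $J_*^h\to J_*$, and every sequence of solutions of Problem 6 with $h\to0$ has a subsequence converging weakly in $V\times Q$ to a solution of Problem 5. For the cost (4), the convergence is strong.*

**Proof.** We follow the comparison argument of [3, Theorem 6], with (7) in place of compactness. Given $q\in Q_{ad}$, choose $q^h\in Q_{ad}^h$ with $q^h\to q$. By (6), $\limsup J_*^h\le J(S(q),q)$. Hence $\limsup J_*^h\le J_*$, and the discrete optimal controls $p^h$ are bounded.

Along a subsequence, $p^h\rightharpoonup p\in Q_{ad}$, and $u^h\rightharpoonup S(p)$ by Proposition 1 or 2. Therefore

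$$J_*\le J(S(p),p)\le\liminf J_*^h\le\limsup J_*^h\le J_*.$$

The argument applies to every subsequence, so $J_*^h\to J_*$. For (4), convergence of the values and of the states in $L^2$ gives $\|p^h-p_d\|_*\to\|p-p_d\|_*$. Thus $p^h\to p$ in $Q$, and $u^h\to S(p)$ in $V$ by (6). ■

Taking cubic elements and $Q_{ad}^h=Q_{ad}$, we see that Problem 5 is solvable under our hypotheses also for $d=3$. The failure described next is due to the discretization alone.

**Theorem 8.** *Let $d=3$, $j=0$, $f=0$ and $Q_{ad}=Q_+$, and let $J$ be given by (4) with $\nu=1$. Then Problem 5 has a unique solution, which is $(0,0)$ when $(u_d,p_d)=(1,-1)$. Assume one of the following:*

- *$\Gamma$ takes a negative value, and $Q_{ad}^h$ is given by (a), or by (b) with $L$ sufficiently large;*
- *$\mathcal T$ is the uniform brick mesh with $\kappa$ sufficiently large, and $Q_{ad}^h$ is given by (c).*

*Then, for all $(u_d,p_d)$ in a neighborhood of $(1,-1)$ in $L^2(\Omega)\times Q$,*

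$$\limsup_{h\to0}J_*^h<J_*.\tag{16}$$

*For these data, every sequence $(u^h,p^h)$ of solutions of Problem 6 is bounded, and each weak cluster point $(u,p)$ satisfies $p\in Q_{ad}$ but $u\ne S(p)$. For $(u_d,p_d)=(1,-1)$, moreover, $\liminf\|u^h\|_0>0$.*

**Proof.** For $p\in Q_+$, the maximum principle gives $A^{-1}p\ge0$, so $S(p)=A^{-1}p$. Problem 5 is therefore a strongly convex quadratic problem and has a unique solution. For $(u_d,p_d)=(1,-1)$,

$$J(u,p)-J(0,0)=\tfrac12\|u\|_0^2+\tfrac12\|p\|_*^2-\int_\Omega(u-A^{-1}p)\,dx.\tag{17}$$

The integral vanishes on feasible pairs, so the solution is $(0,0)$.

If $\Gamma(a,b)<0$, then $\Gamma(\cdot,b)$ is negative on a cube of the grid $L^{-1}\mathbb Z^3$ for every large $L$. Let $\rho$ be the indicator function of such a cube. In case (c), take $\rho=\mathbf 1_T$ from Proposition 4(iii). Let $q^h$ be the controls given by Proposition 3. They belong to $Q_{ad}^h$ in cases (b) and (c). In case (a), project them orthogonally onto $AV^h$; this preserves their states, their boundedness and their weak limit.

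Since $S^h(sq^h)=sS^h(q^h)$ for $s>0$, identity (17) gives

$$\limsup J_*^h-J_*\le Cs^2-s(1-\vartheta)\int_\Omega\psi\,dx.$$

The right side is negative for small $s$, which proves (16) at $(1,-1)$.

The numbers $\sqrt{2J_*}$ and $\sqrt{2J_*^h}$ are the distances in $L^2(\Omega)\times Q$ from $(u_d,p_d)$ to the respective sets of feasible pairs. They are $1$-Lipschitz in the data, so (16) persists in a neighborhood of $(1,-1)$.

The discrete solutions are bounded because $J(u^h,p^h)\le J(0,0)$ and $\|u^h\|\le\|p^h\|_*$. A weak cluster point has $p\in Q_{ad}$ and $J(u,p)<J_*$, so $u\ne S(p)$. For the data $(1,-1)$, identity (17) further gives $\int_\Omega u\,dx>\int_\Omega A^{-1}p\,dx\ge0$. Hence no subsequence of $u^h$ tends to zero in $L^2$. ■

Theorems 7 and 8 and Proposition 4 together give the criterion.

**Corollary 9.** *Let $d=3$ and fix the periodic mesh $\mathcal T$. The conclusion of Theorem 7 holds for all data and all control discretizations satisfying its five hypotheses if and only if $\Gamma\ge0$. For trilinear elements on uniform bricks with side ratios $1:1:\kappa$, this is the case when $1\le\kappa^2\le21/20$, and it is not the case when $\kappa\ge2$.*

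The problem in Theorem 8 satisfies every hypothesis of [3, Theorem 6] other than compactness of the control operator. That hypothesis therefore cannot be omitted, even if the continuous problem is strictly convex, its solution lies in every discrete space, and only weak convergence is sought. The criterion $\Gamma\ge0$ is strictly weaker than the usual sign condition on the stiffness matrix, which has positive off-diagonal entries for every $\kappa>1$. We have not determined the sign of $\Gamma$ for $21/20<\kappa^2<4$, and our results do not cover nonperiodic meshes in three dimensions.

**References**

[1] C. Meyer, O. Thoma, A priori finite element error analysis for optimal control of the obstacle problem, SIAM J. Numer. Anal. 51 (2013) 605–628.

[2] A. Ahmad Ali, K. Deckelnick, M. Hinze, Global minima for optimal control of the obstacle problem, ESAIM Control Optim. Calc. Var. 26 (2020) 64.

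[3] D. Han, W. Han, S. Migórski, J. Zhao, Convergence analysis of numerical solutions for optimal control of variational–hemivariational inequalities, Appl. Math. Lett. 105 (2020) 106327.

[4] P. Gangl, R. Löscher, O. Steinbach, Regularization and finite element error estimates for elliptic distributed optimal control problems with energy regularization and state or control constraints, arXiv:2306.15316, 2023.

[5] D. Wachsmuth, G. Wachsmuth, How not to discretize the control, arXiv:1603.07099, 2016.

[6] A. Drăgănescu, T.F. Dupont, L.R. Scott, Failure of the discrete maximum principle for an elliptic finite element problem, Math. Comp. 74 (2005) 1–23.

[7] D. Cioranescu, F. Murat, A strange term coming from nowhere, in: Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, Boston, 1997, pp. 45–93.

[8] J.A. Nitsche, A.H. Schatz, Interior estimates for Ritz–Galerkin methods, Math. Comp. 28 (1974) 937–958.

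[9] N.S. Landkof, Foundations of Modern Potential Theory, Springer, Berlin, 1972.

[10] J. Lorenz, Zur Inversmonotonie diskreter Probleme, Numer. Math. 27 (1977) 227–238.

[11] A.J. Guttmann, Lattice Green's functions in all dimensions, J. Phys. A 43 (2010) 305205.

[12] J.M. Borwein, P.B. Borwein, Pi and the AGM, Wiley, New York, 1987.
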